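# Scenario complexity of local stochastic optimization with integer variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many independent scenarios are needed to find a local minimum of an expectation over a subset of the integer lattice, when each scenario may be reused at any number of points. Let $N$, $D$, and $w$ be the size, maximum degree, and treewidth of the feasible set. First, if the objective is bounded below and its errors are sub-exponential with a common parameter $\kappa$, then $O(\kappa^2\gamma^{-2}\log 2D)$ scenarios yield a point with no neighbor better by $\gamma\le\kappa/6$, however large the feasible set. This is optimal on connected sets. Second, suppose only that differences between neighbors are bounded by known scales, and that each non-solution has a neighbor that is better by a fixed fraction $\rho\le1/8$ of the scale. On every finite connected feasible set, problems with one local minimum then require $\Theta(\log(2Dw\log_2N))$ scenarios. On a box, with any number of local minima, the answer is $\Theta(\log\log N)$ in dimension one and $\Theta(\log N)$ in every higher dimension. Third, on a line with one local minimum, the answer in both parameters is $\Theta(\rho^{-1}\log\log N+\rho^{-2})$. The treewidth lower bound uses unequal scales. With equal scales and $\rho\le1/20$, constraints in three dimensions can still force $\Omega(\sqrt{\log N})$ scenarios.

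**Keywords** Local stochastic optimization · Common random numbers · Sample complexity · Integer variables · Treewidth

## 1 Introduction

We study the problem

$$\text{minimize } f(x):=\mathbb E[F(x,\xi)]\quad\text{subject to } x\in\mathcal X\subseteq\mathbb Z^d. \tag{Q}$$

Two feasible points are *neighbors* if they are at distance one. A point is a *local solution* if no neighbor has a smaller value of $f$, and $\mathcal L$ is the set of local solutions. Given i.i.d. *scenarios* $\xi_1,\dots,\xi_n$, we write

$$\varepsilon_i(x):=F(x,\xi_i)-f(x),\qquad \bar F(x):=n^{-1}\textstyle\sum_{i=1}^nF(x,\xi_i).$$

Ragavan, Hunter, Pasupathy, and Taaffe [19] find a local solution with ADALINE, which alternates a statistical test of the neighbors with line searches. Within an iteration, ADALINE evaluates all points on the same scenarios, that is, it uses common random numbers (CRN). Across iterations, Assumption 4 of [19] requires new scenarios, and the analysis requires their number per iteration to grow without bound.

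That paper also allows the scenarios to come from a database. A database can be reread indefinitely, but it cannot supply new scenarios indefinitely. This raises our question: *if scenarios can be reused throughout the search, how many are needed to find a local solution?*

### 1.1 Approach and key results

The answer depends on whether one controls the errors themselves, or only the differences between neighbors, which are what CRN is meant to control.

(a) Under the assumptions on the objective and the errors made in [19], a database of fixed size suffices. A random draw based on $\bar F$ has a neighbor better by $\gamma\le8\kappa$ with probability at most $2ed\exp(-n\gamma^2/(32\kappa^2))$, where $\kappa$ is the sub-exponential parameter (Theorem 1). The bound involves neither the size of $\mathcal X$, which may be infinite, nor the length of any descent path.

(b) If only differences are controlled, with a fixed relative margin $\rho\le1/8$ (Assumption 2), the shape of the feasible set matters. For every finite connected $\mathcal X$, problems with one local solution require

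$$\Theta(\log 2D+\log w+\log\log_2N)$$

scenarios (Theorems 2 and 3). On boxes, with any number of local solutions, this becomes $\Theta(\log\log N)$ for $d=1$ and $\Theta(\log N)$ for $d\ge2$ (Corollary 1). Thus a line search needs exponentially fewer scenarios than a search in the plane.

(c) Under the same assumption, a line with one local solution requires $\Theta(\rho^{-1}\log\log N+\rho^{-2})$ scenarios (Theorem 4). The usual factor $\rho^{-2}$ does not multiply the term that depends on the length.

(d) If all differences have the same bound, the margin is fixed, and there is one local solution, then a box of fixed dimension requires $\Theta(\log\log N)$ scenarios. For $\rho\le1/20$, some constrained sets in $\mathbb Z^3$ require $\Omega(\sqrt{\log N})$ (Theorem 5).

All lower bounds allow unlimited oracle calls and computation. The upper bounds also count scenarios, and only Theorem 2 includes a bound on oracle calls.

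### 1.2 Existing methods

Sample average approximation (SAA) minimizes $\bar F$. The standard guarantee for finite sets, due to Kleywegt, Shapiro, and Homem-de-Mello [16], uses a number of scenarios proportional to $\log N$. Cheng et al. [6] recently studied the sample complexity of global optimization with integer variables. R-SPLINE [24] and ADALINE [19] seek local solutions with increasing sample sizes, and Zhang, Zheng, and Lavaei [25] bound oracle calls under discrete convexity. Counting whole sample functions instead of oracle calls is the global oracle model, which Foster et al. [10] use for stationary points of convex problems.

General methods for reusing a sample [2, 9, 13] can be applied to a descent algorithm, at a cost that grows with the number of descent steps. Theorem 1 has no such cost and no $\log N$ term. Its procedure is the exponential mechanism [18], and its proof replaces one scenario at a time, as in stability arguments [2]. The additional observation is that local optimality only requires comparing the probabilities of adjacent outputs.

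The procedure behind Theorem 2 is the deterministic separator search of Llewellyn, Tovey, and Trick [17]; see [4] for recent work on its query complexity. We contribute its analysis on reused scenarios and the matching lower bound. Hiding a path to make local search hard goes back to Aldous [1]. Query lower bounds do not apply in our model, however, because the solver sees every point of every scenario. We hide the end of the path with random linear hashes instead. The recursion in Theorem 5 is modeled on Bennett's checkpointing [3].

The line search in Theorem 4 keeps a distribution on the solution, as does probabilistic bisection [11, 15]. It updates that distribution with a whole sample function, whose errors may be arbitrarily dependent. The update uses the Hilbert kernel, which also determines the discrepancy of the greater-than matrix [23].

## 2 Preliminaries

We fix notation, collect five tools, and state the two noise assumptions.

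### 2.1 Notation, definitions, and useful results

We view $\mathcal X$ as a graph whose edges join neighbors. It has $N\ge2$ vertices, maximum degree $D\le2d$, and treewidth $w$. The letters $c$ and $C$ denote positive absolute constants, and $\log$ is the natural logarithm.

**Definition 1.** A *solver with $n$ scenarios* is a possibly randomized rule that maps the functions $F(\cdot,\xi_1),\dots,F(\cdot,\xi_n)$ to a point of $\mathcal X$. It knows $\mathcal X$ and the parameters of the noise assumption, but not the law of $F$.

**Lemma 1** (Hoeffding [14]). *The average of $n$ i.i.d. variables in $[-s,s]$ falls below its mean by $ts$ or more with probability at most $e^{-nt^2/2}$.*

**Lemma 2** (Separators [20]). *A graph of treewidth at most $w$ has a set of at most $w+1$ vertices whose removal leaves components that each contain at most half of the vertices.*

The next lemma combines the polynomial grid-minor theorem [5] with two facts. A planar graph on $h$ vertices is a minor of a grid of side $O(h)$ [21], and a minor of maximum degree three occurs as a subdivision [8, Sect. 1.7].

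**Lemma 3** (Planar subdivisions). *A graph of treewidth at least $h^C$ contains, as a subgraph, a subdivision of every planar graph with $h\ge2$ vertices and maximum degree at most three.*

**Lemma 4** (A planted sign). *Consider $D$ independent signs with mean $\beta\in(0,1/2]$, except that at most one has mean $-\beta$. Identifying which of the $D+1$ cases holds, with probability at least $2/3$ in each case, requires $n\ge c\beta^{-2}\log2D$ independent observations of the signs.*

*Proof.* The relative entropy between any two cases is at most $2\beta\log\frac{1+\beta}{1-\beta}\le6\beta^2$ per observation. The inequalities of Pinsker and Fano [7] give $n\beta^2\ge1/27$ and $6n\beta^2\ge\frac23\log(D+1)-\log2$. □

The last tool is a form of Zygmund's inequality for conjugate functions [26, Chap. VII]. Let $\nu$ be the arcsine law on $[-1,1]$, with density $1/(\pi\sqrt{1-s^2})$.

**Lemma 5.** *Let $-1=r_0\le\dots\le r_{N+1}=1$, $|g_j|\le1$, and $0<\lambda\le1/4$. Then*

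$$\phi(s):=\prod_{j=0}^N\left|\frac{s-r_{j+1}}{s-r_j}\right|^{\lambda g_j} \tag{1}$$

*satisfies $\int\phi\,d\nu\le e^{10\lambda^2}$.*

*Proof.* The function $\Phi(z):=\exp\big(\lambda\sum_jg_j\operatorname{Log}\frac{z-r_{j+1}}{z-r_j}\big)$ is analytic off $[-1,1]$, and $\Phi(\infty)=1$. The imaginary part of the $j$th logarithm is, up to sign, the angle that $[r_j,r_{j+1}]$ subtends at $z$. These angles sum to at most $\pi$, so $\operatorname{Re}\Phi\ge|\Phi|\cos\pi\lambda$.

Substitute $z=(\zeta+\zeta^{-1})/2$. On each circle $|\zeta|=r<1$, the average of $\operatorname{Re}\Phi$ is $1$. Letting $r\to1$ and using Fatou's lemma gives $\int\phi\,d\nu\le1/\cos\pi\lambda$. Finally, $-\log\cos t\le t^2$ on $[0,\pi/4]$. □

### 2.2 Two assumptions on the noise

Each result uses one of the following assumptions. The first is implied by Assumptions 1–3 of [19], where the supremum over $x$ is taken inside the expectation.

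**Assumption 1.** The function $f$ is bounded below, and $\mathbb E\exp(|\varepsilon_1(x)|/\kappa)\le2$ for every $x\in\mathcal X$.

The second resembles the stopping rule of ADALINE's test, in that it measures an improvement against the variability of the corresponding difference.

**Assumption 2.** The set $\mathcal X$ is finite and connected, and a *margin* $\rho\in(0,1/8]$ is given. Each edge $xy$ has a known *scale* $\sigma_{xy}>0$ with $|F(x,\xi)-F(y,\xi)|\le\sigma_{xy}$. Each $x\notin\mathcal L$ has a neighbor $y$ with $f(x)-f(y)\ge\rho\sigma_{xy}$.

We call such a move from $x$ to $y$ a *$\rho$-descent*. From any point, successive $\rho$-descents lead to a local solution.

**Definition 2.** The *scenario complexity* $n_{\rm all}(\mathcal X,\rho)$ is the least $n$ for which some solver returns a local solution with probability at least $2/3$ on every problem satisfying Assumption 2, whatever the scales. We define $n_1(\mathcal X,\rho)$ in the same way for problems with $|\mathcal L|=1$. Clearly $n_1\le n_{\rm all}$.

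## 3 Three procedures for a fixed set of scenarios

### 3.1 Procedure GS: Gibbs selection

Given a tolerance $\gamma\in(0,8\kappa]$, set $\theta:=\gamma/(16\kappa^2)$. Procedure GS returns $x\in\mathcal X$ with probability proportional to

$$\exp\big(-\|x\|_1-n\theta\bar F(x)\big).$$

The first term makes the weights summable when $\mathcal X$ is infinite.

### 3.2 Procedure SS: separator search

Before seeing any scenario, fix an order for breaking ties. Also fix, for each connected $\mathcal C\subseteq\mathcal X$, a separator $S(\mathcal C)$ as in Lemma 2. Start with $\mathcal C_1:=\mathcal X$ and $Q_0:=\emptyset$, and repeat the following for $k=1,2,\dots$

1. Form $Q_k$ by adding $S(\mathcal C_k)$ and all its neighbors to $Q_{k-1}$.
2. Let $X_k$ minimize $\bar F$ over $Q_k$.
3. If $X_k\in S(\mathcal C_1)\cup\dots\cup S(\mathcal C_k)$, return $X_k$. Otherwise, let $\mathcal C_{k+1}$ be the component of $\mathcal C_k\setminus S(\mathcal C_k)$ that contains $X_k$.

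Step 3 is well defined because $X_k$ is either $X_{k-1}$ or a newly added point, and neighbors of $\mathcal C_k$ outside $\mathcal C_k$ lie in earlier separators. There are at most $\log_2N+1$ rounds, so the number of points evaluated is at most

$$q:=(D+1)(w+1)(\log_2N+1).$$

All rounds use the same scenarios. The procedure does not use the scales.

### 3.3 Procedure HL: line search with the Hilbert kernel

Let $\mathcal X=\{1,\dots,N\}$. For one scenario, define the normalized differences

$$g_j:=\frac{F(j+1,\xi)-F(j,\xi)}{\sigma_{j,j+1}}\quad(1\le j<N),\qquad g_0:=-1,\qquad g_N:=1. \tag{2}$$

Procedure HL keeps a positive probability vector $p$ on $\mathcal X$, initially uniform. An update with step size $\lambda\le1/4$ proceeds as follows.

1. Divide $[-1,1]$, from left to right, into closed intervals $I_1,\dots,I_N$ with $\nu(I_x)=p(x)$.
2. For each $x$, let $r_x$ minimize $U_x(r):=p(x)^{-1}\int_{I_x}\log|s-r|\,d\nu(s)$. Set $r_0:=-1$ and $r_{N+1}:=1$.
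3. Take the next scenario, form $\phi$ by (1) and (2), and replace $p$ by $p'(x):=\int_{I_x}\phi\,d\nu\big/\int\phi\,d\nu$.

The function $U_x$ is continuous, decreasing to the left of $I_x$, and increasing to its right. Hence $r_x$ exists and lies in $I_x$. The step sizes and the final selection are specified in the proof of Theorem 4.

## 4 Complexity analysis

### 4.1 Light-tailed errors

Call a point *$\gamma$-improvable* if some neighbor's objective value is smaller by at least $\gamma$.

**Theorem 1** (Under Assumption 1, only the degree matters).

1. *Let Assumption 1 hold and $0<\gamma\le8\kappa$. The output $X$ of Procedure GS satisfies*
$$P\{X\text{ is }\gamma\text{-improvable}\}\le eD\exp\Big(-\frac{n\gamma^2}{32\kappa^2}\Big).$$
2. *Let $\mathcal X$ be connected and $\gamma\le\kappa/6$. A solver for which this probability is at most $1/3$ on all problems satisfying Assumption 1 needs $n\ge c\kappa^2\gamma^{-2}\log2D$.*

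*Proof. (Part 1)* For any $x,z\in\mathcal X$, the variable $Y=\varepsilon_1(x)-\varepsilon_1(z)$ has mean zero, and $\mathbb Ee^{|Y|/(2\kappa)}\le2$ by Cauchy–Schwarz. Since $2\kappa\theta\le1$, expanding the exponential gives

$$\mathbb Ee^{\theta Y}\le1+(2\kappa\theta)^2\big(\mathbb Ee^{|Y|/(2\kappa)}-1\big)\le e^\psi,\qquad\psi:=4\kappa^2\theta^2. \tag{3}$$

Put $h(x):=\exp(-\|x\|_1-n\theta f(x))$ and $Z:=\sum_zh(z)\prod_ie^{-\theta\varepsilon_i(z)}$. Then $\mathbb EZ\le2^n\sum_zh(z)<\infty$, so the procedure is well defined. Moreover, $P\{X=x\}=h(x)\Lambda(x,\dots,x)$, where

$$\Lambda(x_1,\dots,x_n):=\mathbb E\Big[Z^{-1}\prod_ie^{-\theta\varepsilon_i(x_i)}\Big].$$

Fix $i$ and condition on the other scenarios. We can write $Z=Z'\sum_z\omega(z)e^{-\theta\varepsilon_i(z)}$, where $Z'$ and the probability vector $\omega$ do not depend on $\xi_i$. The conditional expectation depends on $x_i$ only through the factor

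$$R(x_i):=\mathbb E_{\xi_i}\Big[\Big(\sum_z\omega(z)e^{\theta(\varepsilon_i(x_i)-\varepsilon_i(z))}\Big)^{-1}\Big].$$

Jensen's inequality for $t\mapsto1/t$, applied to the sum, gives $R(x_i)\le e^\psi$ by (3). Applied to the expectation, it gives $R(x_i)\ge e^{-\psi}$. Changing one argument of $\Lambda$ therefore changes its value by a factor of at most $e^{2\psi}$. Changing all $n$ arguments gives

$$P\{X=x\}\le e^{2n\psi}\,\frac{h(x)}{h(y)}\,P\{X=y\}\qquad\text{for all }x,y\in\mathcal X.$$

If $y$ is a neighbor of $x$ with $f(y)\le f(x)-\gamma$, the factor on the right is at most

$$e^{1-n\theta\gamma+2n\psi}=e^{1-n\gamma^2/(32\kappa^2)}.$$

Choose one such $y$ for each $\gamma$-improvable $x$, and sum. Each $y$ is chosen at most $D$ times.

*(Part 2)* Let $v$ have degree $D$. Give its neighbors $y$ the signs $Y_y$ of Lemma 4, with $\beta=3\gamma/\kappa$. Set $F(v)=0$ and $F(y)=\kappa Y_y/3$. At all other points, let $F$ be $\kappa$ times the graph distance to $v$. The errors are at most $\kappa/2$ in absolute value, so Assumption 1 holds. The only point that is not $\gamma$-improvable is the neighbor with negative mean, or $v$ if there is none. Apply Lemma 4. □

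Suppose $f$ is mildly-coercive [19, Definition 3], with descent measured over feasible neighbors. This means that the best available improvement does not tend to zero along any sequence going to infinity. That improvement then has a positive infimum over $\mathcal X\setminus\mathcal L$. For $\gamma$ below this infimum, part 1 bounds $P\{X\notin\mathcal L\}$.

### 4.2 Bounded differences on an arbitrary feasible set

The points that Procedure SS visits depend on the scenarios. The next proof shows that they nevertheless stay in a deterministic set.

**Theorem 2.** *Under Assumption 2, Procedure SS makes at most $nq$ oracle calls, and it returns a local solution with probability at least $1-|\mathcal L|\,q^2e^{-n\rho^2/2}$.*

*Proof.* Write $x\succ y$ if one or more $\rho$-descents lead from $x$ to $y$. If $s$ is the sum of the scales along such a path, then $F(x,\xi)-F(y,\xi)$ lies in $[-s,s]$ and has mean at least $\rho s$. By Lemma 1, $P\{\bar F(x)\le\bar F(y)\}\le e^{-n\rho^2/2}$.

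For $x^*\in\mathcal L$, start from $\mathcal X$ and repeatedly remove the separator and pass to the component containing $x^*$, until $x^*$ is removed. Let $Q(x^*)$ consist of these separators and their neighbors. This set is deterministic and has at most $q$ points. Hence, with the stated probability,

$$\bar F(x)>\bar F(y)\quad\text{whenever }x^*\in\mathcal L,\ \ x,y\in Q(x^*),\ \text{ and }x\succ y. \tag{4}$$

Assume (4). We show by induction that each $\mathcal C_k$ contains a local solution, which is clear for $k=1$. If $x^*\in\mathcal C_k\cap\mathcal L$, then $Q_k\subseteq Q(x^*)$. Since $X_k$ minimizes $\bar F$ on $Q_k$, no $y\in Q_k$ satisfies $X_k\succ y$.

If the procedure continues, then $\rho$-descents from $X_k$ avoid all separators removed so far, and so they end at a local solution in $\mathcal C_{k+1}$. If it stops, then all neighbors of $X_k$ lie in $Q_k$. In that case $X_k$ has no $\rho$-descent, and $X_k\in\mathcal L$. □

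For a fixed margin and one local solution, this number of scenarios is optimal on every feasible set.

**Theorem 3** (The scenario complexity of a feasible set). *Let $\mathcal X$ be finite and connected, let $\rho\le1/8$, and put $\Gamma:=\log(2Dw\log_2N)$. Then*

$$c\big(\rho^{-2}\log2D+\rho^{-1}\Gamma\big)\ \le\ n_1(\mathcal X,\rho)\ \le\ C\rho^{-2}\Gamma .$$

The proof uses two lemmas. Call an ordering $v_1,\dots,v_N$ of $\mathcal X$ *rooted* if each $v_j$ with $j>1$ has an earlier neighbor. A *trail* is a path from $v_1$ along which the indices increase.

**Lemma 6** (Trail Lemma). *Fix a rooted ordering and a trail. Let $Y_v\in[-1,1]$ be random variables with $\mathbb EY_v\le-4\rho$ on the trail and $\mathbb EY_v\ge4\rho$ off it. Put*

$$B:=1/(2\rho),\qquad F(v_j):=B^jY_{v_j},\qquad\sigma_{v_iv_j}:=2B^{\max(i,j)}.$$

*Then Assumption 2 holds, and the end of the trail is the only local solution.*

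*Proof.* The bound on differences is clear. For neighbors $v_i,v_j$ with $i<j$, we have $|f(v_j)|\ge4\rho B^j$ and $|f(v_i)|\le B^{j-1}=2\rho B^j$. The edge is thus a $\rho$-descent toward $v_j$ if $v_j$ is on the trail, and toward $v_i$ otherwise. So each point off the trail descends to an earlier neighbor, and each point on it, except the last, descends to its successor. The last point is the minimizer. □

**Lemma 7.** *Fix a rooted ordering, and let a random hidden parameter determine a trail and the law of a message. Suppose that:*

1. *one message yields, for each $v$, a guess of whether $v$ is on the trail, which is wrong with probability at most $1/4$ for every $v$ and every value of the parameter;*
2. *no rule finds the end of the trail from $s\ge1$ conditionally i.i.d. messages with probability above $1/4$.*

*Then $n_1(\mathcal X,\rho)>s/(32\rho)$.*

*Proof.* With probability $8\rho$, let a scenario contain a message. In that case, set $Y_v=-1$ if $v$ is guessed to be on the trail, and $Y_v=1$ otherwise. If there is no message, set $Y\equiv0$. Lemma 6 applies, and the scales do not depend on the parameter. If $n\le s/(32\rho)$, Markov's inequality shows that the solver receives more than $s$ messages with probability at most $1/4$. Its average success probability is then at most $1/2$. □

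*Proof of Theorem 3.* The upper bound follows from Theorem 2. We prove three lower bounds. The second and third require $N$ and $w$, respectively, to exceed an absolute constant. When they do not, the corresponding term is dominated by the first bound.

*(Degree)* Take a rooted ordering in which $v_1$ has degree $D$, and a trail with at most one edge. Set $Y_{v_1}=-1$, give the neighbors of $v_1$ the signs of Lemma 4 with $\beta=4\rho$, and set $Y_v=1$ elsewhere. Lemmas 4 and 6 give $n_1\ge c\rho^{-2}\log2D$.

*(Size)* Number the vertices $0,\dots,N-1$ in preorder along a spanning tree. This ordering is rooted, and the descendants of each vertex, itself included, form an interval. Let $k=\lfloor\log_2N\rfloor$, draw $x^*$ uniformly from $\{0,\dots,2^k-1\}$, and let the trail be the tree path to $x^*$. A message shows the $k$ binary digits of $x^*$, each erased independently with probability $1/8$.

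To guess whether $x^*\ge t$ for an integer $0\le t<2^k$, compare $2x^*+1$ with $2t$ at the most significant unerased position where they differ. Such a position exists, since the last digits are known and differ. The guess is right unless the most significant differing position was erased, which has probability at most $1/8$. For $t\ge2^k$ the answer is known. A vertex is on the trail exactly when $x^*$ lies in its interval of descendants, and two comparisons decide this. So condition 1 of Lemma 7 holds.

A digit is erased in all of $s$ messages with probability $8^{-s}$, and it is then uniform given the messages. The best success probability is therefore $(1-8^{-s}/2)^k$. This is at most $e^{-2}<1/4$ when $8^s\le k/4$. Hence $n_1\ge c\rho^{-1}\log\log N$.

*(Treewidth)* Let $m\ge5$ and $W=2^m$, and list the nonzero vectors of $\mathbb F_2^m$ as $u_1,\dots,u_{W-1}$. The hidden parameter is a sequence of independent fair bits $a_t$. It defines the walk

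$$z_0:=0,\qquad z_t:=z_{t-1}+a_tu_t.$$

We draw all possible walks in one planar graph. The graph consists of columns of $W$ vertices, one in each of $W$ horizontal lanes. Consecutive columns are joined by a *layer*, in which some disjoint pairs of adjacent lanes pass through a *switch*. In a switch, both lanes enter one vertex, an edge leads to a second vertex, and that vertex is joined to both lanes of the next column. Each remaining lane continues by a single edge.

Each column is labeled bijectively by $\mathbb F_2^m$, and the first lane of the first column has label $0$. For $t=1,\dots,W-1$ in turn, append:

- at most $W^2$ *sorting* layers, in which each switch exchanges the labels of its two lanes, until each pair of lanes $(2i-1,2i)$ carries labels that differ by $u_t$;
- one *branching* layer, which has a switch on each of these pairs and leaves the labels unchanged.

Finally, join the vertices of the first column by a path. The graph is planar, has maximum degree three, and has $O(W^4)$ vertices. It does not depend on the hidden bits. By Lemma 3, $\mathcal X$ contains a subdivision of it for some $m\ge c\log w$.

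Direct the subdivision from left to right, and along the first column away from the first lane. This orientation is acyclic and has one source. Order its vertices topologically, and then append the rest of $\mathcal X$ in breadth-first order. The result is a rooted ordering.

Give a column vertex the *tag* $(t,z)$ if it has label $z$ and there are $t$ branching layers to its left. The trail passes, in each column, through the vertex whose tag has the form $(t,z_t)$. This is a path, since sorting layers carry labels along edges and the $t$th branching layer connects $z$ to both $z$ and $z+u_t$. Every other vertex lies on the trail exactly when one of at most two specified column vertices does. Give it the tags of those vertices. A vertex that no such trail visits gets no tags.

A message consists of a uniformly random matrix $A\in\mathbb F_2^{3\times m}$ and the sequence $(Az_t)_t$. Guess that a vertex is on the trail if one of its tags $(t,z)$ satisfies $Az=Az_t$. A tag with $z=z_t$ always passes this test, and any other tag passes with probability $1/8$. So condition 1 of Lemma 7 holds.

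Now take $s=\lfloor(m-2)/3\rfloor$ messages, and let $\mathcal K$ be the common kernel of their matrices. Then $|\mathcal K|\ge2^{m-3s}\ge4$. Given the matrices, the messages depend only on the bits $a_t$ with $u_t\notin\mathcal K$. The other bits remain independent and fair, and their vectors span $\mathcal K$. Hence $z_{W-1}$ is conditionally uniform on a coset of $\mathcal K$. It is the label at the end of the trail, so condition 2 holds. This gives $n_1\ge c\rho^{-1}\log w$. □

SAA does not attain the bound of Theorem 3 when $\rho$ is fixed and $\Gamma=o(\log N)$. To see this, apply Lemma 6 to the trail consisting of $v_1$ alone, with $Y_{v_1}=-1$ and independent signs of mean $4\rho$ elsewhere. Each $v_j$ with $j>1$ has all $n$ signs negative with probability at least $4^{-n}$, and then $\bar F(v_j)<\bar F(v_1)$. So SAA needs more than $\log_4(N-1)$ scenarios on every finite connected feasible set.

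### 4.3 Line search

On the star $\{0,\pm e_1,\dots,\pm e_d\}$, the two bounds of Theorem 3 agree for all $\rho$. On a line they do not, and the lower bound is the correct one.

**Theorem 4** (The scenario complexity of a line). *Let $\mathcal X=\{1,\dots,N\}$, with $N\ge16$ and $\rho\le1/8$. Then:*

1. *$n_1(\mathcal X,\rho)=\Theta(\rho^{-1}\log\log N+\rho^{-2})$, with absolute constants;*
2. *$n_{\rm all}(\mathcal X,\rho)\le C\rho^{-2}\log\log N$.*

*Proof. (Part 1)* The lower bound follows from Theorem 3. For the upper bound, let $x^*$ be the local solution. Every $\rho$-descent points toward $x^*$, since otherwise it would lead to a second local solution. Thus $\mathbb Eg_j\le-\rho$ for $j<x^*$, and $\mathbb Eg_j\ge\rho$ for $j\ge x^*$.

Consider one update of Procedure HL. Write $U=U_{x^*}$ and $K_j:=U(r_{j+1})-U(r_j)$. Jensen's inequality on $I_{x^*}$ and Lemma 5 give

$$\log\frac{p'(x^*)}{p(x^*)}\ge\lambda\sum_{j=0}^Ng_jK_j-10\lambda^2. \tag{5}$$

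The function $U$ is monotone on each side of $I_{x^*}$ and is minimized at $r_{x^*}$. So $K_j\le0$ for $j<x^*$, and $K_j\ge0$ for $j\ge x^*$. These signs agree with those of $\mathbb Eg_j$, and the $K_j$ are fixed before the new scenario is read. We claim that

$$\sum_j|K_j|=U(-1)+U(1)-2U(r_{x^*})\ \ge\ H:=\log\frac1{p(x^*)}-2. \tag{6}$$

If $p(x^*)>1/\pi$, then $H<0$ and the claim is trivial. Otherwise, $I_{x^*}$ has length at most $\pi p(x^*)\le1$, so $U(r_{x^*})\le\log(\pi p(x^*))$. One of the points $\pm1$ is at distance at least $1/2$ from $I_{x^*}$, and there $U\ge-\log2$. Since $\log2\pi<2$, (6) follows.

Let $H'$ be the value of $H$ after the update. By (5) and (6),

$$\mathbb EH'\le(1-\lambda\rho)\,\mathbb EH+10\lambda^2. \tag{7}$$

Initially $H\le\log N$. First make $\lceil4\rho^{-1}\log\log N\rceil$ updates with $\lambda=1/4$. By (7), we then have $\mathbb EH\le1+5/(2\rho)\le5/\rho$.

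Next, maintain a deterministic bound $b\ge\mathbb EH$, starting from $b=5/\rho$, and use $\lambda=\rho b/20\le1/4$. By (7), the next bound can be taken to be $b'=b-\rho^2b^2/40$, so $1/b'\ge1/b+\rho^2/40$. After $\lceil40\rho^{-2}\rceil$ such updates, $\mathbb E\log(1/p(x^*))\le3$.

By Markov's inequality, $x^*$ belongs to the list $\{x:p(x)\ge e^{-12}\}$ with probability at least $3/4$. This list has at most $e^{12}$ points. By Lemma 1, a further $C\rho^{-2}$ scenarios determine the signs of $\mathbb Eg_{x-1}$ and $\mathbb Eg_x$ for all listed $x$, with probability at least $11/12$. Return a listed point whose two estimated signs differ. Only $x^*$ has true signs that differ, so the success probability is at least $2/3$.

*(Part 2)* See Appendix A. □

## 5 Illustration on boxes and constrained sets

### 5.1 Boxes

On a box, the order of the answer does not depend on the number of local solutions.

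**Corollary 1.** *Fix $\rho\le1/8$, and let $\mathcal X=\{1,\dots,M\}^d$ with $M\ge16$. Both $n_1$ and $n_{\rm all}$ are $\Theta(\log\log M)$ if $d=1$, and $\Theta(d\log M)$ if $d\ge2$. The constants depend only on $\rho$.*

*Proof.* For $d=1$, use Theorem 4. For $d\ge2$, Theorem 2 with $|\mathcal L|\le N$ and $q\le N^3$ gives the upper bound. For the lower bound, write the box as a product of boxes of dimensions $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$, and take a Hamiltonian path in each. The product of these paths contains a square grid of side $M^{\lfloor d/2\rfloor}$. Hence $w\ge M^{\lfloor d/2\rfloor}$, and Theorem 3 applies. □

### 5.2 Equal scales

The scales in Lemma 6 grow exponentially along the ordering. When all scales are equal, boxes become easier, but constraints restore an exponential gap between the line and higher dimensions.

**Theorem 5.** *Consider problems that satisfy Assumption 2, have all scales equal to $1$, and have one local solution. Require success probability $2/3$.*

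1. *On $\{1,\dots,M\}^d$ with $M\ge16$, SAA succeeds with $C\rho^{-2}(d\log(1/\rho)+\log\log M)$ scenarios, and every solver needs $c\rho^{-1}\log\log M$.*
2. *For $\rho\le1/20$, there are arbitrarily large connected sets $\mathcal X\subset\mathbb Z^3$ on which every solver needs $c\sqrt{\log N}$ scenarios.*

*Proof. (Part 1)* Following $\rho$-descents gives $f(x)-f(x^*)\ge\rho\|x-x^*\|_1$. So the minimum is sharp, a setting in which SAA is known to recover the exact solution [22]. Every sample function is $1$-Lipschitz for $\|\cdot\|_1$ on the box.

For $r=1,2,4,\dots$, choose a maximal $(\rho r/4)$-separated subset of the shell $\{x\in\mathcal X:r\le\|x-x^*\|_1<2r\}$. By comparing volumes, it has at most $(1+16/\rho)^d$ points. By Lemma 1, each chosen point $y$ satisfies $\bar F(y)-\bar F(x^*)>\rho r/2$, except with probability $e^{-n\rho^2/8}$. If all chosen points do, the Lipschitz property makes $x^*$ the unique minimizer of $\bar F$. There are at most $\log_2(dM)+1$ nonempty shells, and a union bound gives the first claim.

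For the second claim, take the hard problems on a line and divide each difference by its scale. Then add $x_2+\dots+x_d$ to the sample functions.

*(Part 2)* See Appendix B. □

Three questions remain open. We do not know the worst-case order for equal scales in $\mathbb Z^3$, which for a fixed small margin lies between $\sqrt{\log N}$ and $\log N$. For general feasible sets, we have not determined the exact dependence of $n_1$ on $\rho$. Nor have we determined $n_{\rm all}$ for general feasible sets.

## Appendix A: A line with many local solutions

We prove part 2 of Theorem 4. Let $\mu_j$ and $\bar g_j$ be the mean and the sample mean of $g_j$ in (2). Call $x$ *accepted* if $\bar g_{x-1}<\rho/2$ and $\bar g_x>-\rho/2$. If both estimates are within $\rho/4$ of their means, an accepted point has no $\rho$-descent, and so it lies in $\mathcal L$.

Put $R=\lceil\log_{4/3}N\rceil$ and $V=6R$, and start with $[a,b]=[0,N]$. While $b-a>4V$, do the following.

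1. Take the first $V$ integers in the middle half of $[a,b]$ as a window. If it contains $x-1$ and $x$ for some accepted $x$, return $x$.
2. Otherwise, draw $J$ uniformly from the window. Replace $a$ by $J$ if $\bar g_J<0$, and replace $b$ by $J$ if not.

There are at most $R$ such rounds. Afterward, return any accepted point in $(a,b]$.

Define a *reference run* that uses the same random positions within the windows, uses $\mu_J$ in place of $\bar g_J$, and never returns early. It is independent of the scenarios, and its windows and final interval contain $O(\log^2N)$ indices in total. With $C\rho^{-2}\log\log N$ scenarios, all of these indices satisfy $|\bar g_j-\mu_j|<\rho/4$ with probability at least $5/6$.

In a window with no accepted point, $\bar g_j<\rho/2$ forces $\bar g_{j+1}\le-\rho/2$. So at most one index of the window has $|\bar g_j|<\rho/2$. The probability that the actual run ever draws such an index is at most $R/V=1/6$.

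Outside these two failure events, each $\bar g_J$ has the sign of $\mu_J$. The actual run therefore follows the reference run until it returns, and any point it returns lies in $\mathcal L$. If it reaches the final interval, then $\bar g_a\le-\rho/2$ and $\bar g_b\ge\rho/2$. The first $x>a$ with $\bar g_x>-\rho/2$ is then accepted. □

## Appendix B: Equal scales in three dimensions

We prove part 2 of Theorem 5. We first build a graph and then place it in the lattice.

**The hidden parameter.** Let $m\ge6$ and $K=2^m$. Let $u_1,\dots,u_K$ list the nonzero vectors of $\mathbb F_2^m$, with one repeated, and let $a_1,\dots,a_K$ be independent fair bits. For a dyadic interval $I\subseteq\{1,\dots,K\}$, put

$$Z_I:=\operatorname{span}\{u_t:t\in I\},\qquad z_I:=\textstyle\sum_{t\in I}a_tu_t.$$

A scenario consists of a uniformly random $A\in\mathbb F_2^{4\times m}$ and all the vectors $Az_I$. Say that $z\in Z_I$ *passes* if $Az=Az_I$. The *true* vector $z_I$ always passes. Any other vector, which we call *false*, passes with probability $1/16$. By the kernel argument in the proof of Theorem 3, no rule finds $z_{\{1,\dots,K\}}$ from at most $(m-2)/4$ scenarios with probability above $1/4$.

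**The graph.** For each $I$ we construct a graph $G_I$, independent of the hidden bits, with one *entrance* and an *exit* for each $z\in Z_I$. We also construct a function $F_I$ on $G_I$, determined by the scenario. Expectations below are over $A$, with the bits fixed. The construction maintains three properties.

(i) The graph $G_I$ is connected and bipartite, with maximum degree at most three. The entrance has degree two. The exits have degree one and lie in the same color class.

(ii) The function $F_I$ vanishes at the entrance and changes by at most $5$ along each edge.

(iii) The mean $\mathbb EF_I$ changes by at least $1/2$ along each edge, and its only local minimum is the exit $z_I$.

If $I=\{t\}$, join the entrance to two exits, indexed by $0$ and $u_t$. Set $F_I=-1$ at an exit that passes, and $F_I=1$ at one that does not. All three properties hold.

Now let $|I|=2^j$ with $j\ge1$, let $I'$ and $I''$ be its halves, and put $R=R_j:=300^jK$. The graph $G_I$ has four kinds of parts.

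- There is one copy of $G_{I'}$, on which $F_I=F_{I'}$. Its entrance is the entrance of $G_I$.
- For each $z'\in Z_{I'}$ there is a copy of $G_{I''}$. If $z'$ passes, then $F_I=-R+F_{I''}$ on this copy. Otherwise, $F_I$ is $R$ plus the distance, within the copy, to its entrance.
- For each $z\in Z_I$ there is a *collector*, which is a path with positions $0,\dots,2K$. Its last vertex is the exit $z$ of $G_I$. At position $i$, we set $F_I=-(3R+i)$ if $z$ passes, and $F_I=3R+i$ otherwise.
- There are *corridors*, which are paths of length $R$ on which $F_I$ is interpolated linearly. One joins exit $z'$ of $G_{I'}$ to the entrance of copy $z'$. One joins exit $z''$ of copy $z'$ to collector $z'+z''$. Each collector receives between $1$ and $K$ corridors, attached at positions $0,2,4,\dots$

Property (i) holds because $R$ and the attachment positions are even.

By induction, $G_{I'}$ and $G_{I''}$ have diameter at most $6R_{j-1}=R/50$, where $R_0=K$. Every vertex of $G_I$ is then within distance $3R$ of the entrance, which continues this induction. It also follows that $|F_I|\le0.1R$ on the copy of $G_{I'}$, that $|F_I|\le1.1R$ on the copies of $G_{I''}$, and that $|F_I|\le3.1R$ on the collectors. This proves (ii).

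For (iii), we examine each part.

- A corridor into a copy of $G_{I''}$ ends at mean $-R$ if $z'$ is true, and at mean $7R/8$ if it is false. A corridor into a collector ends at mean at most $-3R$ if $z$ is true, and at least $21R/8$ if it is false. Every corridor therefore has slope at least $1/2$ in absolute value. It descends toward a true copy or collector, and away from a false one.
- On the copy of $G_{I'}$ and on the true copy of $G_{I''}$, the induction hypothesis applies. The true exit of each descends into its corridor.
- On a false copy, the distance to the entrance changes by exactly one along each edge, since the graph is bipartite. Toward the entrance, the mean falls by at least $15/16-5/16>1/2$ per edge. The entrance descends into its corridor.
- A false collector descends at slope $7/8$ to position $0$, and from there into a corridor. The true collector descends at slope $1$ to the exit $z_I$.

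This proves (iii). If $V_j$ is the largest number of vertices at level $j$, then $V_j\le(K+1)V_{j-1}+CK^2R_j$. So $G:=G_{\{1,\dots,K\}}$ has $V=2^{O(m^2)}$ vertices.

**The lattice embedding.** Place vertex $i$ of $G$ at $(6i,0,0)$, and assign its edges distinct *ports* among $6i-2$, $6i$, and $6i+2$. Number the edges from $1$ to at most $3V/2$. If edge $\ell$ joins $i$ and $i'$ through ports $a$ and $b$, put $h=10V+2\ell$ and route it along the axis-parallel segments through

$$(6i,0,0),\ (a,0,0),\ (a,0,h),\ (a,2,h),\ (b,2,h),\ (b,0,h),\ (b,0,0),\ (6i',0,0).$$

Let $\mathcal X$ be the set of lattice points on these routes. The ports are distinct even numbers, and so are the heights. Hence the routes create no additional adjacencies, and the neighbor graph of $\mathcal X$ is a subdivision of $G$. Each route has length between $20V$ and $40V$.

Interpolate the sample function linearly along each route, and multiply it by $4V$. Differences between neighbors are now at most $1$ in absolute value, and their means are at least $1/20$ in absolute value. The only local solution is the exit $z_{\{1,\dots,K\}}$, so finding it requires more than $(m-2)/4$ scenarios. Since $N=O(V^2)=2^{O(m^2)}$, this is at least $c\sqrt{\log N}$. □
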